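\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib,enumitem,algorithm,algorithmic,hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KD}{\texttt{KD}}
\newcommand{\KI}{\texttt{KI}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\gapstar}{\mathrm{gap}^*}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Lb}{\bar\Lambda}
\newcommand{\uk}{{\underline{k}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Optimal Regret Tails in Optimistic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
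We prove matching non-asymptotic upper and lower bounds on the tail of the regret $R_K$ in finite-horizon tabular Markov decision processes. For an optimistic algorithm with exploration level $L=\mu K^\alpha$, we show that $\PP(R_K\ge CH^3SAL/\gapstar)\le e^{-L}$ whenever $L\ge\ln(2K)\ln(2SAH)$ and $\gapstar\le H/\ln(eH)$. The threshold has no logarithmic factor and no term quadratic in $S$, and it is worst-case optimal up to the universal constant $C$. An anytime version has the optimal sub-Weibull tail. Both results are cases of one instance-dependent theorem, in which the confidence level of the bonus is an arbitrary nondecreasing function of time and of an accuracy parameter. This family of algorithms is essentially complete. Given any algorithm, one member of the family matches its worst-case expected regret at every gap and its worst-case tail at every threshold, up to a factor $O(\ln(eH^2/\gapstar))$ in the regret and an additive term logarithmic in $K$.
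\end{abstract}

\section{Introduction}

An agent interacts for $K$ episodes with a Markov decision process (MDP) that has $S$ states, $A$ actions, horizon $H$ and unknown stage-dependent transitions. The typical size of its regret $R_K$ is well understood, both in the worst case and in terms of the smallest positive action gap $\gapstar$. Much less is known about the probability that the regret is atypically large.

\citet{km} began the study of this tail for MDPs. They run UCBVI with a Hoeffding bonus at exploration level $\mu K^\alpha$ (the $K$-dependent schedule, \KD), or at level $\mu k^\alpha$ in episode $k$ (the $K$-independent schedule, \KI). For \KD, their main theorem has the form
\begin{equation}\label{eq:km}
\PP(R_K\ge x)\le \exp\Big(-\frac{c\,(x-H-m)_+^2}{H^3K}\Big)+SAHK\,e^{-2\mu K^\alpha},
\qquad m\asymp\frac{H^3SA(S+\mu K^\alpha)}{\gapstar}.
\end{equation}
The power $H^3$ in this statement is too small: their algorithm can have regret of order $H^4\mu K^\alpha/\gapstar$ (Proposition~\ref{prop:hoeffding}). \citet{lo26} obtained tail bounds without the sub-Gaussian term, with the optimal order in $K$. In the stage-dependent model, their bound at failure probability $e^{-L}$ has a leading term as large as $H^4SAL/\gapstar$ and a further term of order at least $H^2S^2AL\ln(KH)$. When $L=\mu K^\alpha$, the latter is not of lower order, because it too is proportional to $K^\alpha$.

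We determine the price of a light tail as a function of all the parameters.
\begin{itemize}[leftmargin=*]
\item We introduce a bonus governed by an arbitrary schedule $\Lambda_k(\eps)$, the confidence exponent required at accuracy $\eps$ in episode $k$. Theorem~\ref{thm:main} bounds the whole regret tail, for every schedule and every $K$, in terms of the individual gaps and variances.
\item For \KD\ and \KI, we obtain the tails $e^{-\mu K^\alpha}$ and $e^{-\mu(x/2\rho)^\alpha}$ above a baseline $O(H^3SA\mu K^\alpha/\gapstar)$, where $\rho\le H$ is the largest regret of one episode (Corollary~\ref{cor:flat}). The baseline and both exponents are optimal up to universal constants (Corollary~\ref{cor:tight}).
\item Without a gap, a regret budget $B$ allows the tail $\exp(-\Theta(Bx/(H^3SAK)))$, up to one logarithmic factor in the budget (Corollaries~\ref{cor:linear} and~\ref{cor:tight}). This holds for every $K$, with no $S^2$ term.
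\item Every algorithm is matched by some schedule, at all gaps and thresholds at once, up to a logarithmic factor independent of $K$, $S$, $A$ and the threshold, and an additive term logarithmic in $K$ (Theorem~\ref{thm:complete}).
\end{itemize}

\section{Related Work}

\paragraph{Worst-case regret.}
The minimax rate is $\sqrt{H^3SAK}$ \citep{azar,domingues}. \citet{zamir} attain it in expectation without logarithmic factors when $K$ is large. \citet{zcld} attain it up to logarithms for all $K$, at a confidence level fixed in advance. We use their doubling batches and their idea of taking a union bound over the possible orders of updates. Monotone variance-aware backups are due to \citet{zjd}. \citet{lo25} showed that approximate optimism, which they call quasi-optimism, can replace optimism.

\paragraph{Instance-dependent and gap-dependent analysis.}
Clipping of surpluses comes from \citet{sj}. Stopping at the first suboptimal action is used by \citet{dann} and \citet{km}. \citet{chen} introduce variance-aware clipping and obtain terms of order $H^2/\gap$ per state, action and stage. Their bound has an additive term of order $SAH^4(S\vee H)$ and suppresses powers of $\ln(1/\delta)$, which are polynomial in $K$ when $\delta=e^{-K^\alpha}$. See \citet{zxz} for recent model-free bounds. We also use the self-bounding device of subtracting the regret from twice an upper bound on it \citep{zs}.

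\paragraph{Tail behavior and risk-sensitive objectives.}
Asymptotically optimal bandit algorithms have heavy regret tails \citep{fg,pa}. For bandits, \citet{szz} found the optimal polynomial orders in the trade-off between expectation and tail, using the minimum of a $1/n$ bonus and a $1/\sqrt n$ bonus. The closest work to ours is \citet{lo26}, who analyze that two-parameter bonus in MDPs. Their model allows unknown random rewards and has stage-independent transitions, whereas we work in the model of \citet{km}. They expect their gap-free trade-off to be optimal up to logarithms, and Corollary~\ref{cor:tight}(c) confirms this in our model. Our lower bound combines the trees of \citet{domingues} with the change of measure of \citet[Chapter~17]{ls}. Exponential utilities \citep{hm} appear only as a tool in our proof.

\section{Problem Formulation}

Stages are $h=0,\dots,H-1$ and episodes are $k=1,\dots,K$. We write $i=(h,s,a)$ for a triple, and $d=SAH$ for the number of triples. Triple $i$ has a known reward $r_i\in[0,1]$ and an unknown next-state distribution $P_i$. The transition at the last stage is a dummy one. For $f:\mathcal S\to\mathbb R$, let $P_if$ and $\sigma_i(f)$ be the mean and standard deviation of $f$ under $P_i$.

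The value functions $V_h^\pi$, $V_h^*$ and $Q_h^*$ are defined as usual and vanish at $h=H$. In episode $k$ the learner chooses a deterministic Markov policy $\pi^k$, possibly at random, and runs it from a fixed state $s_0$. Its regret is
\[
R_K=\sum_{k=1}^K\rho_k,\qquad \rho_k=V_0^*(s_0)-V_0^{\pi^k}(s_0).
\]
The instance enters our bounds through
\[
\gap_i=V_h^*(s)-Q_h^*(s,a),\qquad \sigma_i=\sigma_i(V_{h+1}^*),\qquad \rho=\max_\pi\big(V_0^*(s_0)-V_0^\pi(s_0)\big)\le H .
\]
We assume $\rho>0$, since otherwise there is no regret. Let $\gapstar$ be the smallest positive $\gap_i$, and let $\cM_\Delta$ be the class of MDPs of the given size with $\gapstar\ge\Delta$. Put
\[
\clip(x)=x\,\mathbf 1\{x>\gapstar\},\qquad \Gamma_\Delta=\ln(eH^2/\Delta).
\]
The letter $C$ denotes universal constants.

\section{Main Results}

Section~\ref{sec:upper} gives the algorithm and its tail bound. Section~\ref{sec:lower} shows in what sense they are optimal.

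\subsection{Model-based tail bound: accuracy-dependent confidence}\label{sec:upper}

A \emph{schedule} is a family of functions $\Lambda_k:[0,H]\to[0,\infty)$, $k\ge1$, such that $\Lambda_k(\eps)$ is nondecreasing in $k$ and in $\eps$. Define
\begin{gather*}
\iota_k=\ln\big(12d\,(2+\log_2k)^4\big),\qquad \Lb_k(\eps)=\Lambda_k(\eps\wedge H)+\iota_k,\\
\uk=2^{\lfloor\log_2k\rfloor},\qquad \cE_k=\{0\}\cup\{H,H/2,H/4,\dots,H/\uk\}.
\end{gather*}
For $j\ge0$, the \emph{batch} $\beta=(i,j)$ consists of the transitions observed at visits $2^j,\dots,2^{j+1}-1$ to $i$. Its size is $n=2^j$. Let $\hat P_\beta f$ and $\hat\sigma_\beta(f)$ be the mean and standard deviation of $f$ under its empirical distribution. The bonus for accuracy $\eps$ and exponent $L$ is
\begin{equation}\label{eq:bonus}
b_\beta(f;\eps,L)=2\sqrt{\frac{\hat\sigma_\beta(f)^2L}{n}+\frac{16H^2L^2}{n^2}}\;-\;\frac{\eps\,\hat\sigma_\beta(f)^2}{50H^2}.
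\end{equation}
The first term is a Bernstein bonus. The second gives up $O(\eps)$ of optimism over an episode, so that a large exponent at a coarse accuracy stops causing exploration once that accuracy is reached.

\begin{algorithm}[ht]
\caption{Optimistic value iteration with schedule $\Lambda$}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\STATE \textbf{Planning:} Set $V_H^k\equiv0$. For $h=H-1,\dots,0$ and each $i=(h,s,a)$, set $Q_h^k(s,a)=H-h$ if $i$ is unvisited. Otherwise let $\beta$ be the last completed batch of $i$ (the batch \emph{in use}) and set
\[
Q_h^k(s,a)=\min\Big\{H-h,\ r_i+\hat P_\beta V_{h+1}^k+\max_{\eps\in\cE_k}b_\beta\big(V_{h+1}^k;\eps,\Lb_\uk(\eps)\big)\Big\}.
\]
Put $V_h^k(s)=\max_aQ_h^k(s,a)$, and let $\pi_h^k(s)$ be a maximizer.
\STATE \textbf{Execution:} Run $\pi^k$ from $s_0$.
\STATE \textbf{Update:} Add each observed transition to its batch.
\ENDFOR
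\end{algorithmic}
\end{algorithm}

Since $0\in\cE_k$, the maximal bonus is nonnegative and $0\le V_h^k\le H-h$. The accuracy available in episode $k$ at exponent $\ell$ is
\[
\eps_k(\ell)=\min\{\eps\in\cE_k:\Lambda_k(\eps)\ge\ell\},\qquad\min\emptyset=\infty .
\]
It is nonincreasing in $k$. Rounding up to the grid shows that, for $u\in[0,H]$,
\begin{equation}\label{eq:grid}
\Lambda_k(u)\ge\ell\quad\Longrightarrow\quad\eps_k(\ell)\le\max\{2u,2H/k\}.
\end{equation}

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ such that, for every schedule, every MDP, and all $K\ge1$, $\Delta\in(0,H]$ and $\ell\ge0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\PP\Big(R_K\ge m_K(\Delta)+2\sum_{k=1}^K\min\big\{\rho,\ \clip\big(\Delta\vee\eps_k(\ell)\big)\big\}\Big)\le e^{-\ell},
\end{equation}
where
\begin{equation}\label{eq:m}
m_K(\Delta)=C_0\bigg[H^2\sum_i\int_{\Delta_i}^\infty\frac{\Lb_K(w)}{w^2}\,dw+H^2SA\Big(\Gamma_\Delta\Lb_K(H)+\ln K\,\ln(2d)\Big)\bigg]
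\end{equation}
and $\Delta_i=\Delta+(H^2\gap_i+H\Delta)/\sigma_i^2$. A triple with $\sigma_i=0$ contributes zero to the sum.
\end{theorem}

The algorithm knows neither $\Delta$ nor $\ell$. The baseline $m_K(\Delta)$ does not depend on $\ell$, so the shape of the tail is given by the sum in \eqref{eq:main}. Taking $\Delta\le\gapstar$ gives gap-dependent bounds, and optimizing over $\Delta$ gives gap-free ones.

\begin{prop}\label{prop:mean}
In the setting of Theorem~\ref{thm:main},
\[
\E[R_K]\le m_K(\Delta)+2K\,\clip(\Delta)+2\rho\sum_{k=1}^Ke^{-\Lambda_k(0)}.
\]
\end{prop}

The exploration levels of \citet{km} correspond to schedules that are constant in $\eps$.

\begin{cor}\label{cor:flat}
Fix $\alpha\in[0,1]$, $\mu>0$ and $0<\Delta\le\gapstar$. Let $\Lambda_k\equiv\mu K^\alpha$ \textup{(\KD)} or $\Lambda_k\equiv\mu k^\alpha$ \textup{(\KI)}. Then
\begin{align*}
\PP\big(R_K\ge m_K(\Delta)\big)&\le\exp(-\mu K^\alpha)&&\textup{(\KD)},\\
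\PP\big(R_K\ge m_K(\Delta)+x\big)&\le\exp\big(-\mu\,(x/2\rho)^\alpha\big)\quad\text{for all }x>0&&\textup{(\KI)}.
\end{align*}
In both cases
\[
m_K(\Delta)\le C_0(\mu K^\alpha+\iota_K)\bigg[\sum_i\min\Big\{\frac{\sigma_i^2}{\gap_i+\Delta/H},\frac{H^2}{\Delta}\Big\}+H^2SA\,\Gamma_\Delta\bigg]+C_0H^2SA\ln K\ln(2d).
\]
If $\mu K^\alpha\ge\ln(2K)\ln(2d)$ and $\Delta\le H/\ln(eH)$, then $m_K(\Delta)\le CH^3SA\,\mu K^\alpha/\Delta$.
\end{cor}
\begin{proof}
The $k$th summand in \eqref{eq:main} is $0$ if $\Lambda_k\ge\ell$ and $\rho$ otherwise. For \KD\ take $\ell=\mu K^\alpha$. For \KI\ take $\ell=\mu(x/2\rho)^\alpha$, so that at most $x/2\rho$ summands are nonzero. The integral in \eqref{eq:m} equals $(\mu K^\alpha+\iota_K)/\Delta_i$. For the last claim, use $\iota_K\le C\ln(2K)\ln(2d)$ and $\Gamma_\Delta=\ln(eH)+\ln(H/\Delta)\le2H/\Delta$.
\end{proof}

The bound \eqref{eq:km} reaches the exponent $K^\alpha$ only at thresholds of order $K^{(1+\alpha)/2}$, while Corollary~\ref{cor:flat} reaches it at the baseline. For the comparison with \citet{lo26}, write $L=\mu K^\alpha$ and $\Delta=\gapstar$. With the stage included in the state and their square-root bonus tuned to exponent $L$, they charge $H^2L/\max\{\gap_i,\Delta/H\}$ to triple $i$. Corollary~\ref{cor:flat} replaces $H^2$ by the local variance $\sigma_i^2$ and caps the charge at $H^2L/\Delta$, which saves a factor $H$ in the worst case. It also removes a factor $S$ from their additive term and replaces the factor $\ln(KH)$ multiplying $L$ by $\Gamma_\Delta$, which does not grow with $K$.

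A schedule that is linear in $\eps$ gives an exponential tail on every MDP.

\begin{cor}\label{cor:linear}
Let $\sqrt{H^3SAK\iota_K}\le B\le HK$ and $\Lambda_k(\eps)=B\eps/(H^3SA)$. Then $\E[R_K]\le CB\ln(eHK)$, and for all $x\ge0$,
\[
\PP\big(R_K\ge CB\ln(eHK)+x\big)\le\exp\Big(-\frac{Bx}{4H^3SAK}\Big).
\]
\end{cor}
\begin{proof}
Take $\Delta=B/K$. The conditions on $B$ give $B\ge H$, $\Gamma_\Delta\le\ln(eHK)$ and $Hd\,\iota_K\le H^2d\,\iota_K/\Delta\le B$. Since $\Delta_i\ge\Delta$, we get $m_K(\Delta)\le CB\ln(eHK)$. Put $u=\ell H^2d/B$. The $k$th summand in \eqref{eq:main} is at most $\Delta+2u+2H/k$, by \eqref{eq:grid} if $u\le H$ and trivially otherwise. Choose $\ell$ with $4Ku=x$. Integrating the tail bounds the expectation.
\end{proof}

\subsection{Lower bounds and completeness}\label{sec:lower}

In this subsection $S\ge4$, $A\ge2$ and $H\ge4\log_2S$. The lower bounds apply to all algorithms, including those that know $K$ and $\Delta$.

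\begin{theorem}\label{thm:lower}
Let $0<\Delta\le H/24$. There is an MDP $M_0\in\cM_\Delta$ with $\rho=\Delta$ such that, for every algorithm and every $k\le K$, some $M\in\cM_\Delta$ with $\rho\le2\Delta$ satisfies
\[
\PP_M\Big(R_K\ge\frac{k\Delta}2\Big)\ge\frac14\exp\Big(-\frac{10^4\,\Delta\,\E_{M_0}[R_k]}{H^3SA}\Big).
\]
\end{theorem}

\begin{cor}\label{cor:tight}
Let $0<\Delta\le H/24$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Suppose $\Delta\le H/\ln(eH)$ and $\ln(2K)\ln(2d)\le L\le K\Delta^2/(H^3SA)$. Then, up to universal constants,
\[
\inf\Big\{x:\text{some algorithm has }\sup_{M\in\cM_\Delta}\PP_M(R_K\ge x)\le e^{-L}\Big\}\asymp\frac{H^3SAL}{\Delta}.
\]
\item Let $0<x\le K\Delta/2$ and $\lceil2x/\Delta\rceil\le k\le K$. If $\E[R_k]\le H^3SA\mu k^\alpha/\Delta$ on $\cM_\Delta$, then $\PP(R_K\ge x)\ge\frac14\exp(-10^4\mu k^\alpha)$ on some MDP in $\cM_\Delta$ with $\rho\le2\Delta$.
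\item Let $0<x\le KH/48$. If $\E[R_K]\le B$ on all MDPs, then on some MDP
\[
\PP(R_K\ge x)\ge\tfrac14\exp\big(-2\cdot10^4Bx/(H^3SAK)\big).
\]
\end{enumerate}
\end{cor}
\begin{proof}
Part (b) is immediate from Theorem~\ref{thm:lower}, and (c) is its case $k=K$, $\Delta=2x/K$. The upper bound in (a) is Corollary~\ref{cor:flat} with $\Lambda_k\equiv L$. For the lower bound we may assume $x\le K\Delta/2$, because $K\Delta\ge H^3SAL/\Delta$. The tail guarantee gives $\E_{M_0}[R_K]\le x+K\Delta e^{-L}\le x+\Delta$. Theorem~\ref{thm:lower} and $d\ge64$ then give
\[
L\le\ln4+\frac{10^4\Delta(x+\Delta)}{H^2d}\le2+\frac{10^4\Delta x}{H^2d}.
\]
Finally, $L\ge\ln2\ln128>3$, so $L-2\ge L/3$.
\end{proof}

Part (b) with $k=K$ matches the \KD\ exponent of Corollary~\ref{cor:flat}. With $k=\lceil2x/\Delta\rceil\le\lceil4x/\rho\rceil$ it matches the \KI\ exponent. The next theorem covers arbitrary trade-offs, with no assumption of polynomial growth.

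\begin{theorem}\label{thm:complete}
Fix $K$ and any algorithm. Denote its worst-case expected regret and tail by
\[
\mathsf E_k(\Delta)=\sup_{M\in\cM_\Delta}\E_M[R_k],\qquad \mathsf P(\Delta,x)=\sup_{M\in\cM_\Delta}\PP_M(R_K\ge x).
\]
There is a single schedule for which Algorithm~\ref{alg} satisfies, for all $\Delta\in(0,H/24]$, $M\in\cM_\Delta$ and $x>0$,
\[
\E_M[R_K]\le C\Gamma_\Delta\big(\mathsf E_K(\Delta)+\tau_\Delta\big),\qquad
\PP_M\Big(R_K\ge C\Gamma_\Delta\big(x+\mathsf E_K(\Delta)+\tau_\Delta\big)\Big)\le\mathsf P(\Delta,x),
\]
where $\tau_\Delta=H^3SA\ln(2K)\ln(2d)/\Delta$.
\end{theorem}

These optimality statements concern worst cases over $\cM_\Delta$, and we do not claim optimality on each individual MDP. We do not know whether the factor $\Gamma_\Delta$ in Theorem~\ref{thm:complete} or the logarithm in Corollary~\ref{cor:linear} is necessary.

Finally, the change of bonus is needed to obtain the power $H^3$.

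\begin{prop}\label{prop:hoeffding}
Let $S=A=2$, $H\ge4$, $\alpha\in(0,1)$, $\mu>0$ and $L=\ln2+\mu K^\alpha$. There is a deterministic MDP with $\gapstar=1$ on which the \textup{\KD} version of UCBVI in \citet{km} has $R_K\ge H^2(H-1)^2L/64$ for all large $K$.
\end{prop}

For large $H$ and $\alpha>1/2$ this contradicts \eqref{eq:km}. The factor $H$ is lost in their proof where a count of visits, $C(n)$, is used as a count of episodes. We use none of their results.

\section{Proof sketch}

We describe the four ideas behind Theorem~\ref{thm:main}.

\paragraph{Optimism at every accuracy.}
Let $W^\eps$ be the risk-averse exponential-utility value of an optimal policy, with parameter $\eps/H^2$. It lies within $\eps/8$ of $V^*$. Its Bellman recursion subtracts a multiple of the variance, which pays for the negative term in \eqref{eq:bonus}. Hence $V^k\ge W^\eps$ unless the data deviate at the exponent assigned to $\eps$.

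\paragraph{Variance-weighted clipping.}
The variances $\sigma_i^2$ have expected sum $O(H^2)$ along a trajectory. We may therefore subtract a multiple of $\Delta\sigma_i^2/H^2+\Delta/H$ from each surplus at a total cost $O(\Delta)$. After a suboptimal action, this cost is absorbed by the regret itself.

\paragraph{A shared budget for deviations.}
The values $V^k$ depend on the data, and controlling all vectors in each batch would cost a factor $S$. We instead bound the \emph{sum} of the deviation levels of all batches. This sum is $O(d\ln K\ln(2d)+\ell)$, so the logarithms are added to the exponent and do not multiply it.

\paragraph{Summing the bonuses.}
Counting the visits at which a clipped bonus exceeds each level gives the integral in \eqref{eq:m}. The clipped bonuses are nonnegative, so a multiplicative martingale inequality applies and no term of order $\sqrt K$ arises.

\section{Proof Analysis}

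\subsection{Proof of Theorem~\ref{thm:main}}

If $\ell>\Lambda_K(H)$, every summand in \eqref{eq:main} equals $\rho$ and the claim is trivial. So assume $\ell\le\Lambda_K(H)$, which gives $\ell+\ln3\le\Lb_K(H)$.

Draw in advance, independently for each triple $i$, an infinite i.i.d.\ sequence from $P_i$. Reveal its $t$th entry at the $t$th visit to $i$. This does not change the law of the process, and all batches are now defined and mutually independent.

For a batch $\beta$ of $i$ with size $n$, and a function $f$ with $R=\max f-\min f$, let $Z_\beta(f)$ be the least $z\ge0$ such that
\begin{equation}\label{eq:Z}
|(\hat P_\beta-P_i)f|\le\sigma_i(f)\sqrt{\frac{2z}n}+\frac{Rz}n,\qquad
|\hat\sigma_\beta(f)-\sigma_i(f)|\le3R\sqrt{\frac zn}.
\end{equation}
Adding a constant to $f$ does not change $Z_\beta(f)$. For fixed $f$, Lemma~\ref{lem:dev} gives
\begin{equation}\label{eq:Ztail}
\PP(Z_\beta(f)>z)\le4e^{-z},\qquad\E\,e^{Z_\beta(f)/2}\le4 .
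\end{equation}

\paragraph{Step 1: approximate optimism.}
Lemma~\ref{lem:W} provides deterministic functions $W_h^\eps$ for $\eps\in[0,H]$, with $W^0=V^*$. Let $\cG_1$ be the event that
\[
Z_\beta(W_{h+1}^\eps)\le\ell+\iota_{2^p}
\]
for all integers $p\ge1$, all $\eps\in\cE_{2^p}$ and all batches $\beta=((h,s,a),j)$ with $j<p$. By \eqref{eq:Ztail},
\[
\PP(\cG_1^c)\le\sum_{p\ge1}dp(p+2)\frac{4e^{-\ell}}{12d(p+2)^4}\le\frac{e^{-\ell}}3 .
\]
Until the end of Step~4, work on $\cG_1$ and fix $k\le K$ with $\eps_*\coloneqq\eps_\uk(\ell)<\infty$. A batch in use in episode $k$ has $2^{j+1}\le k$, so $j<\log_2\uk$. It therefore satisfies
\begin{equation}\label{eq:good}
Z_\beta(V_{h+1}^*)\le\Lb_\uk(\eps_*),\qquad Z_\beta(W_{h+1}^{\eps_*})\le\Lb_\uk(\eps_*).
\end{equation}

We show by backward induction that
\begin{equation}\label{eq:opt}
V_h^k\ge W_h^{\eps_*}\ge V_h^*-\eps_*/8 .
\end{equation}
The second inequality is in Lemma~\ref{lem:W}, and the first is clear for $h=H$. Let $i=(h,s,\pi_h^*(s))$, with $\pi^*$ as in that lemma. Since $W_h^{\eps_*}\le H-h$, we may assume that $i$ has been visited. Write $W=W_{h+1}^{\eps_*}$, $\sigma=\sigma_i(W)$, $\hat\sigma=\hat\sigma_\beta(W)$ and $y=\Lb_\uk(\eps_*)/n$. By \eqref{eq:good},
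\[
\hat P_\beta W\ge P_iW-\hat\sigma\sqrt{2y}-(3\sqrt2+1)Hy,\qquad\hat\sigma^2\le2\sigma^2+18H^2y .
\]
The second inequality and $2\sqrt{a^2+b^2}\ge\sqrt2(a+b)$ give
\[
b_\beta(W;\eps_*,ny)\ge\hat\sigma\sqrt{2y}+(4\sqrt2-0.36)Hy-\frac{\eps_*\sigma^2}{25H^2}.
\]
As $\sqrt2>1.36$, Lemma~\ref{lem:W} yields
\[
r_i+\hat P_\beta W+b_\beta(W;\eps_*,ny)\ge r_i+P_iW-\frac{\eps_*\sigma^2}{25H^2}\ge W_h^{\eps_*}(s).
\]
By Lemma~\ref{lem:mono} and the induction hypothesis, replacing $W$ by $V_{h+1}^k$ does not decrease the left side. This proves \eqref{eq:opt}.

\paragraph{Step 2: the surplus of one triple.}
Define
\[
G_i(n)=\sup_{0\le\eps\le H}\bigg[2\sigma_i\sqrt{\frac{\Lb_K(\eps)}n}-\frac{\eps\sigma_i^2}{100H^2}\bigg]\ge0 .
\]
Set $\xi_i^k=H$ if $i$ is unvisited. Otherwise, with $\beta$ the batch in use and $n$ its size, set
\[
z_i^k=Z_\beta(V_{h+1}^k-V_{h+1}^*),\qquad
\xi_i^k=\min\Big\{H,\ 2G_i(n)+\frac{100H(\Lb_K(H)+z_i^k)}n\Big\}.
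\]
We use these definitions for every episode and every outcome. For the fixed MDP, $\xi_i^k$ is determined by the history before episode $k$.

Let $U_h=V_h^k-V_h^*+\eps_*/8$, which takes values in $[0,2H]$ by \eqref{eq:opt}. Let $\omega_i=\sigma_i(U_{h+1})$. We claim that the surplus $e_i=Q_h^k(s,a)-r_i-P_iV_{h+1}^k$ satisfies
\begin{equation}\label{eq:surplus}
(e_i)_+\le\xi_i^k+\frac{\eps_*\sigma_i^2}{100H^2}+\frac{\omega_i^2}{10H}.
\end{equation}
We always have $e_i\le H$, which settles the unvisited case. Otherwise put $y=(\Lb_K(H)+z_i^k)/n$ and $\hat\sigma=\hat\sigma_\beta(V_{h+1}^k)$. Both $Z_\beta(V_{h+1}^*)$ and $Z_\beta(U_{h+1})$ are at most $ny$. Since $\hat\sigma_\beta$ is a seminorm,
\[
|\hat\sigma-\sigma_i|\le|\hat\sigma_\beta(V_{h+1}^*)-\sigma_i|+\hat\sigma_\beta(U_{h+1})\le\eta\coloneqq\omega_i+9H\sqrt y .
\]
In particular $\hat\sigma^2\ge\sigma_i^2/2-\eta^2$. For every $\eps\in\cE_k$,
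\begin{align*}
b_\beta\big(V_{h+1}^k;\eps,\Lb_\uk(\eps)\big)
&\le2\hat\sigma\sqrt{\frac{\Lb_K(\eps)}n}+8Hy-\frac{\eps\hat\sigma^2}{50H^2}
\le G_i(n)+2\eta\sqrt y+\frac{\eta^2}{50H}+8Hy\\
&\le G_i(n)+\frac{\eta^2}{25H}+58Hy
\le G_i(n)+\frac{2\omega_i^2}{25H}+65Hy .
\end{align*}
Also, by \eqref{eq:Z} and \eqref{eq:good},
\begin{align*}
(\hat P_\beta-P_i)V_{h+1}^*&\le\sigma_i\sqrt{\frac{2\Lb_K(\eps_*)}n}+Hy\le G_i(n)+\frac{\eps_*\sigma_i^2}{100H^2}+Hy,\\
(\hat P_\beta-P_i)U_{h+1}&\le\omega_i\sqrt{2y}+2Hy\le\frac{\omega_i^2}{50H}+27Hy .
\end{align*}
The sum of the three right sides bounds $e_i$. Together with $e_i\le H$, this proves \eqref{eq:surplus}.

\paragraph{Step 3: summing along a trajectory.}
Fix any $(h,s)$. For a function $g$ of triples, let $\langle g\rangle$ be the expected sum of $g$ over stages $h,\dots,H-1$ of a fresh trajectory of $\pi^k$ started at $(h,s)$. Put $u_h(s)=V_h^*(s)-V_h^{\pi^k}(s)$ and $T=\langle e_+\rangle$. Telescoping gives $u_h(s)=\langle\gap\rangle$ and $V_h^k(s)-V_h^{\pi^k}(s)=\langle e\rangle$. Thus $u_h(s)\le\eps_*/8+T$ by \eqref{eq:opt}.

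For $i=(t,s',\pi_t^k(s'))$ we have
\[
V_t^*(s')=P_iV_{t+1}^*+r_i+\gap_i,\qquad U_t(s')=P_iU_{t+1}+e_i-\gap_i .
\]
Moreover $\langle r+\gap\rangle=V_h^*(s)\le H$ and $U_H\equiv\eps_*/8$. Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:vars}
\langle\sigma^2\rangle\le2H^2,\qquad\langle\omega^2\rangle\le\eps_*^2/64+4HT .
\end{equation}
Summing \eqref{eq:surplus} now yields $T\le\langle\xi^k\rangle+\eps_*/50+\eps_*/640+2T/5$. Hence $T\le2\langle\xi^k\rangle+\eps_*/8$, and
\begin{equation}\label{eq:u}
u_h(s)\le\eps_*/4+2\langle\xi^k\rangle .
\end{equation}

\paragraph{Step 4: clipping.}
Let $\theta_i=\Delta\sigma_i^2/H^2+\Delta/H$ and $D=\Delta\vee\eps_*$. By \eqref{eq:vars}, $\langle\theta\rangle\le3\Delta$. So \eqref{eq:u} implies, for every $(h,s)$,
\begin{equation}\label{eq:u2}
u_h(s)\le D/2+2\big\langle(\xi^k-\theta/24)_+\big\rangle .
\end{equation}
Write $\langle\cdot\rangle_0$ for the bracket started at $(0,s_0)$. We claim that
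\begin{equation}\label{eq:u3}
\rho_k\le\clip(D)/2+4\big\langle(\xi^k-\theta/24)_+\big\rangle_0 .
\end{equation}
If $D>\gapstar$, this follows from \eqref{eq:u2}. Suppose $D\le\gapstar$. Wherever $\pi_h^k(s)$ is suboptimal we have $u_h(s)\ge\gapstar\ge D$, so \eqref{eq:u2} gives $u_h(s)\le4\langle(\xi^k-\theta/24)_+\rangle$. Let $\nu$ be the first stage at which the trajectory takes a suboptimal action, with $\nu=H$ if there is none. The gaps before $\nu$ vanish, so the Markov property shows that $\rho_k$ is the expectation of $u_\nu(s_\nu)\mathbf 1\{\nu<H\}$. Applying the last bound at $(\nu,s_\nu)$ and adding the nonnegative terms before $\nu$ proves \eqref{eq:u3}.

Put $\gamma_i=\theta_i+\gap_i$, so that $\Delta_i=H^2\gamma_i/\sigma_i^2$. Double \eqref{eq:u3} and subtract $\rho_k=\langle\gap\rangle_0$. Since $a_+-b\le(a-b)_+$ for $b\ge0$, and $\rho_k\le\rho$, we obtain
\begin{equation}\label{eq:episode}
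\rho_k\le\min\big\{\rho,\clip(\Delta\vee\eps_\uk(\ell))\big\}+8\big\langle(\xi^k-\gamma/24)_+\big\rangle_0 .
\end{equation}
This is trivially true when $\eps_\uk(\ell)=\infty$. It therefore holds on $\cG_1$ for all $k\le K$.

\paragraph{Step 5: the total deviation level.}
For a batch $\beta$ of $i$, let $z_\beta$ be the maximum of $z_i^k$ over the episodes $k\le K$ in which $\beta$ is in use, or $0$ if there is none. Put $N=(2d+1)\lfloor\log_2K\rfloor$. We show that
\[
\cG_2=\Big\{\sum_\beta z_\beta\le2N\ln(8d+8)+2(\ell+\ln3)\Big\}
\]
has probability at least $1-e^{-\ell}/3$. The argument is an exponential-moment form of the profile method of \citet{zcld}.

Consider words in the $2d+1$ letters $\mathsf{tick}$, $\mathsf{update}(i)$ and $\mathsf{query}(i)$. Suppose a prefix contains $p$ ticks and $c_i$ updates of each $i$. It defines value functions $V$ by the planning step of Algorithm~\ref{alg}, with $\uk=2^p$ and batch $(i,c_i-1)$ in use for $i$. If $c_i=0$, then $i$ is treated as unvisited. If the next letter is $\mathsf{query}(i)$, with $i=(h,s,a)$ and $c_i\ge1$, that letter \emph{queries} the batch $\beta=(i,c_i-1)$ and has score $Z_\beta(V_{h+1}-V_{h+1}^*)$. Call a word \emph{valid} if every query has $c_i\ge1$ and no batch is queried twice. Let $Z(w)$ be the total score of a valid word $w$.

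Fix a valid word $w$ of length at most $N$. Each function $V_{h+1}$ defined by a prefix depends only on the samples of stages greater than $h$. Condition on those samples. The scores of stages greater than $h$ are then fixed. The scores of stage $h$ concern fixed functions and distinct batches, so they are independent and obey \eqref{eq:Ztail}. Integrating out stages $0,1,\dots,H-1$ in this order gives $\E\,e^{Z(w)/2}\le4^N$. There are at most $(2d+2)^N$ words of length at most $N$. By Markov's inequality and a union bound, with probability at least $1-e^{-\ell}/3$ all the valid ones have $Z(w)\le2N\ln(8d+8)+2(\ell+\ln3)$.

Now list in chronological order the batch completions and the doublings of $\uk$ in the actual run, up to the planning step of episode $K$. For each batch that is ever in use, insert a query at the planning step of an episode attaining $z_\beta$. Each triple completes at most $\lfloor\log_2K\rfloor$ batches in this period. The resulting word is valid, has length at most $N$, and has score $\sum_\beta z_\beta$. This proves the claim.

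\paragraph{Step 6: summing over episodes.}
Let $Y_k\in[0,H^2]$ be the sum of $(\xi_i^k-\gamma_i/24)_+$ over the triples visited in episode $k$. Its conditional expectation $\bar Y_k$, given the past and $\pi^k$, is the bracket in \eqref{eq:episode}. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(H^{-2}\sum_{t\le k}(\bar Y_t/2-Y_t)\big)$ is a supermartingale. Hence
\[
\cG_3=\Big\{\sum_{k\le K}\bar Y_k\le2\sum_{k\le K}Y_k+2H^2(\ell+\ln3)\Big\}
\]
has probability at least $1-e^{-\ell}/3$.

It remains to bound $\sum_kY_k$. The first visit to each triple contributes at most $H$. A triple is visited at most once per episode, so its $t$th visit, for $t\ge2$, uses the batch whose size satisfies $2n\le t<4n$. That visit contributes at most
\begin{equation}\label{eq:three}
\Big(2G_i(t/4)-\frac{\gamma_i}{50}\Big)_+
+\Big(\min\Big\{H,\frac{400H\Lb_K(H)}t\Big\}-\frac{\Delta}{48H}\Big)_+
+\frac{100Hz_\beta}n .
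\end{equation}
Each batch serves at most $2n$ visits, so the third terms total at most $200H\sum_\beta z_\beta$. For the other two, use $\sum_t(a_t-c)_+=\int_c^\infty\#\{t:a_t>x\}\,dx$. For each $i$, the second terms sum to at most
\[
\int_{\Delta/(48H)}^H\frac{400H\Lb_K(H)}x\,dx=400H\Lb_K(H)\ln\frac{48H^2}\Delta .
\]

The first term of \eqref{eq:three} vanishes if $\sigma_i=0$. Otherwise substitute $x=v\sigma_i^2/(50H^2)$, so that $x=\gamma_i/50$ corresponds to $v=\Delta_i$. If $2G_i(t/4)>x$, then some $\eps$ satisfies $8\sigma_i\sqrt{\Lb_K(\eps)/t}>(v+\eps)\sigma_i^2/(50H^2)$. Therefore
\[
t<\frac{400^2H^4}{\sigma_i^2}\,\frac{\Lb_K(\eps)}{(v+\eps)^2}
\le\frac{2\cdot400^2H^4}{\sigma_i^2}\int_v^\infty\frac{\Lb_K(w)}{w^3}\,dw ,
\]
where we used $(v+\eps)^{-2}=2\int_{v+\eps}^\infty w^{-3}dw$ and the monotonicity of $\Lb_K$. So the first terms sum over $t$ to at most
\[
6400H^2\int_{\Delta_i}^\infty\!\int_v^\infty\frac{\Lb_K(w)}{w^3}\,dw\,dv\le6400H^2\int_{\Delta_i}^\infty\frac{\Lb_K(w)}{w^2}\,dw .
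\]
Altogether,
\[
\sum_{k\le K}Y_k\le6400H^2\sum_i\int_{\Delta_i}^\infty\frac{\Lb_K(w)}{w^2}\,dw+Hd\Big(1+400\Lb_K(H)\ln\frac{48H^2}\Delta\Big)+200H\sum_\beta z_\beta .
\]
Recall that $\ell+\ln3\le\Lb_K(H)$ and $H\le d$, and note that $N\ln(8d+8)\le Cd\ln K\ln(2d)$. For a large enough universal $C_0$, we thus have $8\sum_k\bar Y_k<m_K(\Delta)$ on $\cG_2\cap\cG_3$.

Finally, $\phi(k)=\min\{\rho,\clip(\Delta\vee\eps_k(\ell))\}$ is nonincreasing and $\uk\ge\lceil k/2\rceil$. Hence $\sum_{k\le K}\phi(\uk)\le2\sum_{k\le K}\phi(k)$. Summing \eqref{eq:episode} on $\cG_1\cap\cG_2\cap\cG_3$ proves the theorem.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:mean}}

If $\Lambda_k(0)\ge\ell$, then $\eps_k(\ell)=0$. By Theorem~\ref{thm:main}, the $(1-e^{-\ell})$-quantile of $R_K$ is therefore at most
\[
m_K(\Delta)+2K\,\clip(\Delta)+2\rho\,\#\{k\le K:\Lambda_k(0)<\ell\}.
\]
The expectation of $R_K$ is the integral of this quantile against $e^{-\ell}d\ell$ over $(0,\infty)$.\hfill$\square$

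\subsection{Proof of Theorem~\ref{thm:lower}}

Let $J\ge0$ be the largest integer with $2^{J+1}\le S-2$. Then $2^J\ge S/8$ and $J+1\le H/4$. The states are $s_0$, two absorbing states $s_+$ and $s_-$, the nodes of a complete binary tree of depth $J$, and possibly some unused states. Put $H_0=\lceil H/2\rceil$ and $H_1=H-H_0\ge H/3$. The reward is $1$ in $s_+$ at stages $h\ge H_0$, and $0$ otherwise. The transitions are as follows.
\begin{itemize}[leftmargin=*]
\item At stages $h\le H_0-2$, the first action at $s_0$ stays there, and the other actions move to the root. At the same stages, the first action at an internal node moves to its left child, and the others move to its right child.
\item An \emph{arm} is a triple $i=(h,s,a)$ with $s$ a leaf and $J+1\le h\le H_0-1$. It moves to $s_+$ with probability $q_i$ and to $s_-$ otherwise.
\item Every other triple at a non-absorbing state moves to $s_+$ or $s_-$ with equal probability.
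\end{itemize}
Each episode plays at most one arm, which is determined by its policy, and every arm is played by some policy. There are $(H_0-J-1)2^JA\ge\max\{2,d/32\}$ arms.

Let $\delta=\Delta/H_1\le3\Delta/H\le1/8$ and fix an arm $i_0$. In $M_0$, set $q_{i_0}=\frac12+\delta$, and give all other arms probability $\frac12$. For an arm $i\ne i_0$, obtain $M_i$ from $M_0$ by setting $q_i=\frac12+2\delta$. In all these MDPs, backward induction shows that $Q_h^*(s,a)\in H_1/2+\{0,\Delta,2\Delta\}$ for $h<H_0$ and $s\ne s_\pm$. At every other $(h,s)$, all actions are equivalent. So these MDPs lie in $\cM_\Delta$, with $\rho=\Delta$ for $M_0$ and $\rho=2\Delta$ for $M_i$.

Let $N_i$ count the plays of arm $i$ in the first $k$ episodes. In $M_0$ we have $R_k=\Delta(k-N_{i_0})$, and in $M_i$ we have $R_k\ge\Delta N_{i_0}$. At least $d/64$ arms differ from $i_0$, so one of them has $\E_{M_0}[N_i]\le64\,\E_{M_0}[R_k]/(\Delta d)$. By the chain rule, the relative entropy of the law of the first $k$ episodes under $M_0$ with respect to that under $M_i$ is
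\[
\mathrm{KL}=-\tfrac12\ln(1-16\delta^2)\,\E_{M_0}[N_i]\le16\delta^2\,\E_{M_0}[N_i]\le\frac{9216\,\Delta\,\E_{M_0}[R_k]}{H^2d}.
\]
The Bretagnolle--Huber inequality \citep[Theorem~14.2]{ls} states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for probability measures $P,P'$ and any event $F$. With $F=\{N_{i_0}\le k/2\}$ it gives
\[
\PP_{M_0}(R_k\ge k\Delta/2)+\PP_{M_i}(R_k\ge k\Delta/2)\ge\tfrac12e^{-\mathrm{KL}}.
\]
Since $R_K\ge R_k$, one of $M_0$ and $M_i$ satisfies the claim.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:complete}}

Let $u_0=H/24$ and set $\mathsf E_k=\mathsf E_K$ for $k>K$. The function $\mathsf E_k(u)$ is nondecreasing in $k$ and nonincreasing in $u$. Define the schedule
\[
\Lambda_k(\eps)=\ln(4k^2)+\frac{10^4}{H^2d}\inf\big\{u\,\mathsf E_k(u):\ u\in(0,u_0],\ u\ge(2\eps)\wedge u_0\big\}.
\]
Fix $\Delta\le u_0$ and $M\in\cM_\Delta$. For $w\ge\Delta$, the choice $u=(2w)\wedge u_0\ge\Delta$ gives
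\[
\Lb_K(w)\le C\ln(2K)\ln(2d)+\frac{2\cdot10^4\,(w\wedge H)\,\mathsf E_K(\Delta)}{H^2d}.
\]
We have $\Delta_i\ge\Delta$ and $\int_\Delta^\infty(w\wedge H)w^{-2}dw=1+\ln(H/\Delta)\le\Gamma_\Delta$. Hence $m_K(\Delta)\le C\Gamma_\Delta(\mathsf E_K(\Delta)+\tau_\Delta)$. Proposition~\ref{prop:mean} gives $\E_M[R_K]\le m_K(\Delta)+H$, and $H\le\tau_\Delta$. This proves the first claim.

For the tail, take any finite $\ell\ge0$ with $e^{-\ell}\ge\mathsf P(\Delta,x)$. Put $a=48(x+H)$, and for $1\le k\le K$ put $u_k=\max\{\Delta,2x/k\}$. Suppose $u_k\le u_0$. For every $u\in[u_k,u_0]$ we have $\cM_u\subseteq\cM_\Delta$ and $ku/2\ge x$. Theorem~\ref{thm:lower}, applied to the given algorithm with gap $u$, yields
\[
e^{-\ell}\ge\tfrac14\exp\big(-10^4\,u\,\mathsf E_k(u)/(H^2d)\big).
\]
Thus $\Lambda_k(u_k/2)\ge\ell$, and \eqref{eq:grid} gives $\eps_k(\ell)\le\max\{\Delta,a/k\}$. If instead $u_k>u_0$, then $a/k>H$. In both cases the $k$th summand in \eqref{eq:main} is at most $\min\{H,a/k\}\mathbf 1\{k<a/\Delta\}$. The sum is therefore at most
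\[
\int_0^{a/\Delta}\min\{H,a/t\}\,dt=a\big(1+\ln(H/\Delta)\big)\le a\Gamma_\Delta .
\]
By Theorem~\ref{thm:main}, $\PP_M(R_K\ge m_K(\Delta)+2a\Gamma_\Delta)\le e^{-\ell}$. Let $e^{-\ell}$ decrease to $\mathsf P(\Delta,x)$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:hoeffding}}

For $S=2$, that algorithm is greedy with respect to
\[
Q_h(s,a)=\min\big\{H-h,\ r_i+\hat P_iV_{h+1}+(H-h-1)\sqrt{L/n}\big\},
\]
where $\hat P_i$ uses all $n$ previous visits, and $Q_h(s,a)=H-h$ if $n=0$. Let the states be $s_+=s_0$ and $s_-$. At stage $0$, action $1$ has reward $1$ and leads to $s_+$, while action $2$ has reward $0$ and leads to $s_-$. Afterwards both states are absorbing and all rewards vanish. Then $\gapstar=1$, and $R_K$ is the number of episodes that start with action $2$.

Put $\theta=8/(H(H-1))$ and suppose $R_K<L/\theta^2$. In every episode, the triple $(0,s_0,2)$ and all triples $(h,s_-,a)$ then have bonus at least $(H-h-1)\theta$. As $\theta(H-1)/2\le1$, backward induction gives $V_h(s_-)\ge\theta(H-h)(H-h-1)/2$ for $h\ge1$, and $Q_0(s_0,2)\ge4$.

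Consider an episode that starts with action $1$. Suppose all the triples it visits at stages $h\le H-2$ have $n>H^4L/4$. Their bonuses are then below $2/H$, and $V_{H-1}\le1$. Unrolling the recursion gives $Q_0(s_0,1)<1+2+1=4$, contradicting the greedy choice. So each such episode visits one of the at most $4H$ triples while its count is at most $H^4L/4$. This can happen at most $H^5L+4H$ times. Hence $K\le L/\theta^2+H^5L+4H$, which fails for large $K$ because $\alpha<1$.\hfill$\square$

\appendix
\section*{Appendix}

\begin{lemma}\label{lem:dev}
For a fixed batch $\beta$ and a fixed function $f$, the bounds \eqref{eq:Ztail} hold.
\end{lemma}
\begin{proof}
We use Bernstein's inequality \citep[Theorem~2.10]{blm}. If $n$ i.i.d.\ variables have variance at most $v$ and lie within $b$ of their mean, then their average is within $\sqrt{2vz/n}+bz/(3n)$ of the mean with probability at least $1-2e^{-z}$.

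We may assume $R,z>0$. Write $y=z/n$, $\sigma=\sigma_i(f)$, $g=(f-P_if)^2$ and $\tilde\sigma=(\hat P_\beta g)^{1/2}$. The function $g$ takes values in $[0,R^2]$, has mean $\sigma^2$, and has variance at most $R^2\sigma^2$. With probability at least $1-4e^{-z}$,
\[
|(\hat P_\beta-P_i)f|\le\sigma\sqrt{2y}+Ry/3,\qquad|\tilde\sigma^2-\sigma^2|\le R\sigma\sqrt{2y}+R^2y/3 .
\]
This gives the first inequality in \eqref{eq:Z}. The second is trivial if $y>1$, so let $y\le1$. We have $|\tilde\sigma-\sigma|\le(\sqrt2+\frac13)R\sqrt y$. Indeed, if $\sigma\ge R\sqrt y$, divide by $\tilde\sigma+\sigma\ge\sigma$, and otherwise use $|\tilde\sigma-\sigma|^2\le|\tilde\sigma^2-\sigma^2|$. Next, $\hat\sigma_\beta(f)^2=\tilde\sigma^2-((\hat P_\beta-P_i)f)^2$ and $\sigma\le R/2$. So
\[
0\le\tilde\sigma-\hat\sigma_\beta(f)\le|(\hat P_\beta-P_i)f|\le\big(\tfrac1{\sqrt2}+\tfrac13\big)R\sqrt y .
\]
The two coefficients sum to less than $3$, which proves the tail bound. Finally, $\E\,e^{Z_\beta(f)/2}\le\int_0^\infty\min\{1,4t^{-2}\}\,dt=4$.
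\end{proof}

\begin{lemma}\label{lem:W}
Let $\pi^*$ be a deterministic policy that is optimal at every $(h,s)$. For each $\eps\in[0,H]$ there are functions $W_h^\eps:\mathcal S\to[0,H-h]$, with $W^0=V^*$, such that $W_h^\eps\ge V_h^*-\eps/8$ and, for $i=(h,s,\pi_h^*(s))$,
\[
W_h^\eps(s)\le r_i+P_iW_{h+1}^\eps-\frac{\eps\,\sigma_i(W_{h+1}^\eps)^2}{4H^2}.
\]
\end{lemma}
\begin{proof}
The case $\eps=0$ is the Bellman equation. Otherwise let $\lambda=\eps/H^2$. Let $X\in[0,H-h]$ be the return of $\pi^*$ from $(h,s)$, and set $W_h^\eps(s)=-\lambda^{-1}\ln\E\,e^{-\lambda X}$. Hoeffding's lemma gives $W_h^\eps(s)\ge\E X-\lambda H^2/8=V_h^*(s)-\eps/8$. Put $f=W_{h+1}^\eps-P_iW_{h+1}^\eps$. By the Markov property,
\[
W_h^\eps(s)=r_i+P_iW_{h+1}^\eps-\lambda^{-1}\ln P_ie^{-\lambda f}.
\]
We have $|\lambda f|\le1$, and $e^{-x}\ge1-x+x^2/2-x^3/6\ge1-x+x^2/3$ for $x\le1$. Thus $P_ie^{-\lambda f}\ge1+\lambda^2\sigma_i(f)^2/3$. The claim follows from $\ln(1+t)\ge3t/4$ on $[0,1/3]$.
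\end{proof}

\begin{lemma}\label{lem:mono}
For $\eps\in[0,H]$ and $L>0$, the map $f\mapsto\hat P_\beta f+b_\beta(f;\eps,L)$ is nondecreasing in each coordinate on $[0,H]^{\mathcal S}$.
\end{lemma}
\begin{proof}
The derivative of \eqref{eq:bonus} with respect to $\hat\sigma_\beta(f)^2$ lies in $[-\frac1{50H},\frac1{4H}]$. The derivative of $\hat\sigma_\beta(f)^2$ with respect to $f(s)$ is $2\hat P_\beta(s)(f(s)-\hat P_\beta f)$, whose absolute value is at most $2H\hat P_\beta(s)$. The partial derivative of the map is therefore at least $\hat P_\beta(s)/2$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $i_t=(t,s_t,a_t)$, $h\le t<H$, be the trajectory of a fixed policy. Suppose $f_t:\mathcal S\to[0,F]$ and $g\ge0$ satisfy $f_t(s_t)\le P_{i_t}f_{t+1}+g_{i_t}$. Then
\[
\E\sum_{t=h}^{H-1}\sigma_{i_t}(f_{t+1})^2\le\E\,f_H(s_H)^2+2F\,\E\sum_{t=h}^{H-1}g_{i_t}.
\]
\end{lemma}
\begin{proof}
By telescoping, the left side equals
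\[
\E\,f_H(s_H)^2-f_h(s_h)^2+\E\sum_{t=h}^{H-1}\big[f_t(s_t)^2-(P_{i_t}f_{t+1})^2\big].
\]
Each difference of squares is at most $2Fg_{i_t}$.
\end{proof}

\end{document}
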